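# How Much Does a Learned Index Gain by Learning Its Partition?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned index divides the key domain into intervals and fits a model on each. We ask how much it gains by choosing the intervals from the data, rather than using one partition for a whole class of key distributions. The proof of a recent Kolmogorov width inequality of Croquevielle, Sokolovskii and Heinis assumes, in effect, that it gains nothing in the worst case. We show that the inequality is false, and that for general classes no multiplicative correction repairs it.

For classes closed under mixtures we find the sharp replacement. For every query distribution and every linear space of models containing the constants, one fixed partition with $N\ge 80K$ cells matches the worst-case mean error of $K$ learned cells up to a factor
$$O\!\left(\frac{\log N}{\log (N/K)}\right).$$
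This factor is necessary for piecewise linear models, even if the fixed partition is replaced by an arbitrary linear space of the same dimension. For piecewise constant models the optimal factor is exactly $N/(N-K+1)$.

The effect on query time depends on the local search. Compared with $O(K)$ fixed cells, learning can save a factor $\Theta(\log K)$ under linear search, only a constant factor under exponential search, and $\log_2K\pm O(1)$ comparisons under binary search.

## 1 Introduction

Point and range queries on a sorted attribute reduce to computing $\mathbf{rank}(q)$, the number of keys not exceeding $q$. A learned index [12] routes $q$ to an interval, predicts its rank with a model stored for that interval, and corrects the prediction by local search.

Such an index can learn both the models and the partition. The FITing-Tree [11] and the PGM-index [10] place their breakpoints according to the data, while other designs use cells of equal width [7, 17]. A partition fixed in advance can be shared between tables and never has to be recomputed. On a single table, a learned partition can be arbitrarily better. Guarantees, however, are usually stated for a class of distributions, and it is less clear whether learning the partition improves them.

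This question underlies the lower bounds of Croquevielle, Sokolovskii and Heinis [6]. They propose to bound the error of a learned index by the Kolmogorov width of the class, which measures approximation from one fixed linear space. A fixed partition gives such a space, but a learned partition does not.

In this work we determine how far apart the two can be. Our only assumption on the class is closure under mixtures, which models merging tables. Classes defined by bounds on the density or its derivatives have this property.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 constructs the fixed partition and bounds its query cost. Sections 5 and 6 give sharp results for piecewise constant and piecewise linear models, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Work and Contributions

Informally, $R_K(\mathcal F)$ is the worst-case error over a class $\mathcal F$ with $K$ learned cells, and $D_N(\mathcal F)$ is the worst-case error with $N$ fixed cells. The models are fitted to the data in both cases.

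Sublogarithmic expected query times for learned indexes were proved in [17, 7]. Lower bounds are known in terms of model size [18], the number of cells [6], and a residual entropy of the instance [2]. Chen and Zhang [4] obtain exact constants for data-dependent segmentation of random keys. These works do not compare $R_K$ with $D_N$ for general classes, except that the proof of [6, Lemma 6] treats $R_K$ and $D_K$ as equal.

In approximation theory this is the comparison between free and fixed knots. It is well understood for classical smoothness classes [8, 9] and for several stochastic processes [5], through separate estimates of the two errors. We know of no earlier bound on their ratio in $L^1$ for arbitrary convex classes.

Our main contribution is such a bound (Theorem 4), together with a matching construction (Theorem 9). The construction also gives one class of bi-Lipschitz distribution functions whose learned error is $\Theta(K^{-2})$ and whose Kolmogorov width is $\Theta(K^{-2}\log K)$. Theorem 5 treats query time. Its linear search bound holds for $n$ independent keys and all $K$. This includes $K\gg\sqrt n$, where the sampling term makes the average-case bound of [6] uninformative.

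Several ideas come from elsewhere. Lemma 2 is modelled on Nikishin's theorem [16], which uses random combinations to turn boundedness in measure into a weak-type estimate. Our difficulty is that the intervals on which different distributions are hard can overlap. We handle this by fractional packing and piercing, as in Alon [1], and by contention resolution [3]. The rounding in Section 5 is a form of Lin–Vitter filtering [13]. Lemma 8 combines a Calderón–Zygmund-type splitting with the known fact that random sign vectors are far in $\ell_1$ from low-dimensional subspaces (see Malykhin [14]). We prove the versions of these steps that we need.

## 3 Preliminaries

### 3.1 Data and Queries

Keys follow a cumulative distribution function (CDF) $F$ from a nonempty class $\mathcal F$. The class is *mixture-closed* if it is convex. Queries are independent of the keys and follow a fixed Borel probability measure $\mu$ with support $\mathcal Q\subseteq\mathbb R$.

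Models come from a linear space $\mathcal L\subseteq L^1(\mu)$ that contains the constants. The main example is $P_m$, the polynomials of degree at most $m$. The letter $C$ denotes absolute constants.

### 3.2 Learned and Fixed Partitions

A *partition* $\mathcal P$ divides $\mathbb R$ into finitely many intervals, called cells. Singletons are allowed. An interval is *split* by $\mathcal P$ if it is not contained in one cell. A partition with $K$ cells has $K-1$ cuts, so it splits at most $K-1$ members of any family of disjoint intervals.

For $G\in L^1(\mu)$, put
$$e_G(I)=\inf_{h\in\mathcal L}\int_I|G-h|\,d\mu,\qquad E(G,\mathcal P)=\sum_{I\in\mathcal P}e_G(I),\qquad R_K(G)=\inf_{|\mathcal P|\le K}E(G,\mathcal P).$$
The last quantity is $R_{K,\mathcal L}(G)$ in [6]. We compare
$$R_K(\mathcal F)=\sup_{F\in\mathcal F}\ \inf_{|\mathcal P|\le K}E(F,\mathcal P)\qquad\text{and}\qquad D_N(\mathcal F)=\inf_{|\mathcal P|\le N}\ \sup_{F\in\mathcal F}E(F,\mathcal P).$$
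The Kolmogorov width $d_\kappa(\mathcal F)$ is the infimum of $\sup_F\operatorname{dist}(F,H)$ over subspaces $H\subseteq L^1(\mu)$ of dimension at most $\kappa$. If $\mathcal L$ is finite-dimensional, then $d_{N\dim\mathcal L}\le D_N$.

The error $e_G(I)$ is a seminorm in $G$. A model on a cell can be reused on all its subintervals. Hence every finite family $\mathcal W$ of disjoint intervals satisfies
$$\sum_{I\in\mathcal W\text{ not split by }\mathcal P}e_G(I)\le E(G,\mathcal P).\tag{1}$$
Charging $\tau>0$ to each split interval gives
$$\sum_{I\in\mathcal W}\min\{e_G(I),\tau\}\le R_K(G)+K\tau.\tag{2}$$

### 3.3 Search Costs

Following [6], we measure the cost of the local search.

- **Linear search** costs the prediction error. For $n$ keys drawn independently from $F$, define
$$R_K^{\rm lin}=\sup_F\mathbb E\,R_K(\mathbf{rank}),\qquad D_N^{\rm lin}=\inf_{|\mathcal P|\le N}\sup_F\mathbb E\,E(\mathbf{rank},\mathcal P).$$
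Here the learned partition may depend on the sample itself.
- **Exponential search** costs the logarithm of the error. Define $R_K^{\exp}$ and $D_N^{\exp}$ by replacing the integrand $|F-h|$ with $\log_2(1+|nF-h|)$. Inequalities (1) and (2) remain valid.
- **Binary search** costs the logarithm of a window covering the largest error. Put $e_F^\infty(I)=\inf_h\sup_{I\cap\mathcal Q}|F-h|$, and define $R_K^\infty$ and $D_N^\infty$ using the maximum over cells. The window has radius $n$ times this error.

The last two costs describe tables whose rank function is within $1$ of $nF$. The quantiles of $F$ form such a table. Low-discrepancy tables also underlie the logarithmic bounds of [6].

### 3.4 Why Mixtures Are Needed

Lemma 6 of [6] asserts that $R_K(\mathcal F)\ge d_{K\dim\mathcal L}(\mathcal F)$ for every class. Its proof chooses a nearly optimal partition for $F$, and then holds that partition fixed while taking the supremum over $F$.

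**Proposition 1.** *Let $\mu$ be uniform on $[0,1]$ and $\mathcal L=P_1$. There is a class of CDFs with densities in $[\frac12,\frac32]$ such that $R_2(\mathcal F)=0$ and $d_\kappa(\mathcal F)>0$ for every $\kappa$.*

*Proof.* Take all such CDFs with at most two linear pieces on $[0,1]$, so that $R_2=0$. Any $\kappa+1$ of them with distinct kinks are linearly independent. They remain so under small perturbations, so they cannot all be arbitrarily close to a $\kappa$-dimensional space. ∎

Neither $d_\kappa$ nor $D_N$ changes when a class is replaced by its convex hull. Mixture-closed classes are therefore the natural setting for a correct inequality. The $\Omega(1/K)$ bound of [6] for linear models on Lipschitz CDFs has a separate proof there and is unaffected.

## 4 General Framework for Fixed Partitions

Throughout this section $\mathcal F$ is mixture-closed. The argument has three parts.

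- (a) If many distributions are hard on mostly different intervals, some mixture of them is hard on too many intervals for $K$ learned cells.
- (b) By duality, $O(K)$ fixed cuts therefore control every distribution. They force the $k$-th largest cell error to be $O(R_K/k)$, and summing over $k$ gives the logarithm.
- (c) The argument uses so little about the error that it also applies to random samples and to logarithmic costs.

### 4.1 One Partition for the Whole Class

The cone $\mathcal C=\{\lambda F:\lambda\ge0,\ F\in\mathcal F\}$ is closed under addition. For $G=\lambda F$, we write $G(\infty)=\lambda$ for its total mass.

**Lemma 2 (Weak-type partition).** *Let $V\ge1$ be an integer and let $\tau,\rho,\eta>0$. Suppose that numbers $\gamma_G(I)\ge0$, defined for $G\in\mathcal C$ and intervals $I$, satisfy:*

- *(H1) $\gamma_G(I)\le\gamma_{G+H}(I)+\gamma_H(I)$ for all $G,H\in\mathcal C$.*
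- *(H2) $\sum_{I\in\mathcal W}\min\{\gamma_G(I),\tau\}\le(1+G(\infty))\rho$ for every finite family $\mathcal W$ of disjoint intervals of $\mu$-mass at most $1/V$.*

*Then there is a partition with at most $4V$ cells, each labelled negligible or regular. A negligible cell is a singleton or has mass at most $\eta$. A regular cell has mass at most $1/V$. For every $F\in\mathcal F$ and every set $\mathcal W$ of $k$ regular cells,*
$$\sum_{I\in\mathcal W}\min\{\gamma_{(k/V)F}(I),\tau\}\le \frac{10\rho k}{V}.\tag{3}$$

The proof is in Appendix A. In each application, singletons cost nothing and the other negligible cells cost at most $n\eta$ each, with $n=1$ for CDFs. We let $\eta\to0$ and ignore these cells.

**Lemma 3.** *In Lemma 2, suppose also that $\rho=J\tau$ and $V=10BJ$ for integers $J\ge1$ and $B\ge2$, and that*

- *(H3) $\gamma_{\lambda F}(I)\ge\lambda\gamma_F(I)$ for $0\le\lambda\le1$.*

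*Then every $F\in\mathcal F$ satisfies $\sum_{I\text{ regular}}\gamma_F(I)\le(12+10\lceil\log_B2J\rceil)\rho$.*

*Proof.* List the values $\gamma_F(I)$ on regular cells as $g_1\ge g_2\ge\cdots$, padded with zeros. For $1\le k\le V$, inequality (3) and (H3) give
$$\sum_{j\le k}\min\{g_j,\,10B\rho/k\}\le10\rho .$$
If there are fewer than $k$ regular cells, we apply (3) to all of them, which only raises the cap inside the minimum. At most $k/B$ terms reach the cap, so
$$\sum_{k/B<j\le k}g_j\le10\rho.$$
Use this for $k=1,B,\dots,B^r$, where $r=\lceil\log_B2J\rceil$, so that $B^r\le2BJ\le V$. We obtain $\sum_{j\le2J}g_j\le10(r+1)\rho$.

Finally, (H2) gives $\sum_j\min\{g_j,\tau\}\le2J\tau$. At most $2J$ terms reach $\tau$, and so $\sum_{j>2J}g_j\le2\rho$. ∎

### 4.2 The Corrected Width Inequality

**Theorem 4.** *For every $\mu$, every $\mathcal L$, every mixture-closed $\mathcal F$, and all integers $K\ge1$ and $B\ge2$,*
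$$D_{40BK}(\mathcal F)\le\big(12+10\lceil\log_B2K\rceil\big)\,R_K(\mathcal F).$$
*In particular, if $N\ge80K$ and $\mathcal L$ is finite-dimensional, then*
$$d_{N\dim\mathcal L}(\mathcal F)\ \le\ D_N(\mathcal F)\ \le\ C\,\frac{\log N}{\log(N/K)}\,R_K(\mathcal F).$$

*Proof.* Take $\gamma=e$, any $\rho>R_K(\mathcal F)$, $\tau=\rho/K$ and $J=K$. Conditions (H1) and (H3) hold for seminorms, and (H2) follows from (2). Apply Lemma 3 and let $\rho$ decrease to $R_K(\mathcal F)$. For the second claim take $B=\lfloor N/(40K)\rfloor$, which satisfies $B^7\ge N/K$. ∎

Thus $80K$ fixed cells lose a factor $O(\log 2K)$, and $O(K^{1+\delta})$ fixed cells lose only $O(1/\delta)$, for $0<\delta\le1$.

### 4.3 From Approximation Error to Query Time

**Theorem 5.** *Let $\mathcal F$ be mixture-closed. For every $\mu$ and all $n,K\ge1$:*

*(a) **Linear search.** For every $\mathcal L$ and every $N\ge CK$,*
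$$D_N^{\rm lin}\le C\,\frac{\log N}{\log(N/K)}\,\big(R_K^{\rm lin}+1\big).$$

*(b) **Exponential search.** For every $\mathcal L$ and every integer $B\ge21$,*
$$D_{4BK}^{\exp}\le\Big(1+\frac{20}B\Big)R_K^{\exp}+\frac{\log_2(\mathrm eB)}B.$$

*(c) **Binary search.** For $\mathcal L=P_m$, we have $D_{4K}^\infty\le4K\,R_K^\infty$.*

The proof is in Appendix B. Part (a) has no $\sqrt n$ term because we apply Lemma 2 directly to Poisson samples, without replacing $\mathbf{rank}$ by $nF$. Table 1 collects these bounds and the results of the next two sections.

**Table 1.** The cost of replacing $K$ learned cells by $N$ fixed cells, with additive constants omitted.

| Search | Models | Fixed cells | Cost of fixing the partition | Sharpness |
|---|---|---|---|---|
| Linear | any | $N\ge CK$ | factor $O(\log N/\log(N/K))$ | tight for $P_m$, $m\ge1$ |
| Linear, $n\to\infty$ | $P_0$ | $N\ge K$ | factor $N/(N-K+1)$ | exact |
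| Exponential | any | $N\ge84K$ | factor $1+O(K/N)$ | order of the excess is open |
| Binary | $P_m$ | $N\ge4K$ | $\log_2K$ more comparisons | tight for $m\ge1$ and every $N$ |

These bounds do not count routing. For classes with no preferred location, routing can be reduced to one multiplication and one rounding.

**Corollary 6.** *Let $\mu$ be uniform on $[0,1]$ and $\mathcal L=P_m$. Suppose that the keys lie in $[0,1)$ and that $\mathcal F$ is closed under the shifts $X\mapsto X+s\bmod1$. Then Theorems 4, 5(a) and 5(b) hold with cells of equal width, after doubling the number of cells and the bound.*

*Proof.* Take a partition $\mathcal P$ with $N$ cells, and shift the keys by a uniform $s$. A shifted cell of the grid of step $1/(2N)$ avoids $0$ and all cuts of $\mathcal P$ with probability at least $1/2$. On such a cell, the shift only translates the CDF or rank function and adds a constant, so the cell's error is unchanged. By (1), the expected cost of $\mathcal P$ on the shifted keys is at least half the cost of the grid on the original keys. ∎

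## 5 Exact Bounds for Piecewise Constant Models

For constant models the logarithm disappears. Let $q_I\in I$ be a median of $\mu$ restricted to $I$. Since $F$ is monotone, $F(q_I)$ is a best constant on $I$. Hence
$$e_F(I)=\int_I\operatorname{sgn}(q-q_I)\,\big(F(q)-F(q_I)\big)\,d\mu(q).\tag{4}$$
This expression is linear in $F$, so the minimax theorem applies.

**Proposition 7.** *Let $\mathcal L=P_0$ and $N\ge K\ge1$. For every $\mu$ and every mixture-closed $\mathcal F$,*
$$D_N(\mathcal F)\le\frac N{N-K+1}\,R_K(\mathcal F).$$
*For each $N$ and $K$ the constant is optimal, even when $\mu$ is uniform.*

The proof is in Appendix C.

## 6 Lower Bounds for Piecewise Linear Models

In this section $\mu$ is uniform on $[0,1]$ and $\mathcal L=P_m$ with $m\ge1$. Linear models remove the trend of a CDF, leaving perturbations of either sign. These can cancel in a mixture, which (4) rules out for constant models.

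### 6.1 An Adversarial Class

For $x\in\mathbb R^M$, let $x_k^*$ be the $k$-th largest of the numbers $|x_i|$.

**Lemma 8.** *There is $M_0$ such that for every $M\ge M_0$ some convex polytope $\mathcal X_M\subset\mathbb R^M$ has both of the following properties.*

*(a) Every $x\in\mathcal X_M$ satisfies $x_k^*\le4/k$ for $1\le k\le M$.*

*(b) For every subspace $U$ of dimension at most $M/100$, some $x\in\mathcal X_M$ has $\ell_1$-distance at least $(\ln M)/160$ from $U$.*

The polytope is generated by harmonic sequences with random shifts and signs (Appendix D). To turn it into a class of CDFs, let $\psi_i$ be the hat function with slopes $\pm1$ supported on $A_i=[\frac{i-1}M,\frac iM]$. Define
$$F_x(q)=q+\frac18\sum_{i=1}^Mx_i\psi_i(q)\quad(0\le q\le1),\qquad \mathcal F_M=\{F_x:x\in\mathcal X_M\}.$$
This class is mixture-closed, and its densities lie in $[\frac12,\frac32]$.

The $i$-th hat term has $L^1$ norm $|x_i|/(32M^2)$. Keeping only the $s<M$ largest hats uses at most $3s$ cuts. By Lemma 8(a), the remaining error is at most
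$$\frac1{8M^2}\sum_{k=s+1}^M\frac1k\le\frac1{8M^2}\ln\frac{\mathrm eM}{s+1}.\tag{5}$$
With $s=\lfloor(K-1)/3\rfloor$ this gives
$$R_K(\mathcal F_M)\le\frac{\ln(3\mathrm eM/K)}{8M^2}\qquad(K\le M).\tag{6}$$

### 6.2 Separation from Kolmogorov Widths

**Theorem 9.** *Fix $m\ge1$.*

*(a) For all $K\ge1$ and $N\ge2K$, there is a mixture-closed class with densities in $[\frac12,\frac32]$ such that $d_{(m+1)N}>0$ and*
$$D_N\ge d_{(m+1)N}\ge c_m\,\frac{\log N}{\log(N/K)}\,R_K,$$
*where $c_m>0$ depends only on $m$.*

*(b) There is a single mixture-closed class with densities in $[\frac12,\frac32]$ for which, as $K\to\infty$,*
$$R_K=\Theta(K^{-2}),\qquad D_K=\Theta(K^{-2}\log K),\qquad d_K=\Theta(K^{-2}\log K).$$

*Proof.* Define $\Gamma:L^1(\mu)\to\ell_1^M$ by $(\Gamma g)_i=32M^2\int_{A_i}g$. This map has norm $32M^2$, and $\Gamma F_x=\Gamma F_0+x$, where $F_0(q)=q$. Given a subspace $H$ of dimension at most $\kappa$, apply Lemma 8(b) to $U=\Gamma H+\operatorname{span}(\Gamma F_0)$. It follows that
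$$d_\kappa(\mathcal F_M)\ge\frac{\ln M}{5120M^2}\qquad(\kappa+1\le M/100).\tag{7}$$
Part (a) follows from (6) and (7) with $M=\max\{M_0,\,100((m+1)N+1)\}$.

For (b), let $\mathcal F$ be the convex hull of all the classes $\mathcal F_{2^\ell}$ with $2^\ell\ge M_0$. By (7), $d_K(\mathcal F)=\Omega(K^{-2}\log K)$.

Write a member of $\mathcal F$ as a finite mixture $\sum_\ell\theta_\ell F^{(\ell)}$ with $F^{(\ell)}\in\mathcal F_{2^\ell}$. For $K\ge8$, choose $r$ with $2^r\le K/8<2^{r+1}$. All terms with $\ell\le r$ are represented exactly on the grid of step $2^{-r-1}$, which uses at most $K/4$ cuts. For $\ell=r+i$ with $i\ge1$, keep the largest $\lfloor2^{r-i}\rfloor$ hats. This uses at most $3K/8$ further cuts. By (5), the total error is at most
$$\sum_{i\ge1}\frac{\ln(\mathrm e\,4^i)}{8\cdot4^{r+i}}=O(K^{-2}).$$
Hence $R_K=O(K^{-2})$. The remaining estimates follow from the chain $d_{80(m+1)K}\le D_{80K}\le C\log(2K)R_K$ of Theorem 4. ∎

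### 6.3 Consequences for Query Time

For every $q$ we have $\mathbb E|\mathbf{rank}(q)-nF(q)|\le\sqrt n/2$. Thus $R_K^{\rm lin}$ and $D_N^{\rm lin}$ are within $\sqrt n/2$ of $nR_K$ and $nD_N$. Taking $n$ large, Theorem 9(a) shows that Theorem 5(a) is tight.

For binary search, use the functions $F_x$ with $M=N$ and with $x$ ranging over the probability simplex. Keeping the $\lfloor(K-1)/3\rfloor$ largest hats gives $R_K^\infty\le3/(16NK)$. A fixed partition with $N$ cells leaves the interior of some $A_i$ unsplit. Putting all the weight on that hat gives $D_N^\infty\ge\beta_m/(8N)$, where $\beta_m>0$ is the uniform distance on $[0,1]$ from $\min\{t,1-t\}$ to $P_m$. Therefore
$$D_N^\infty\ge\tfrac23\,\beta_mK\,R_K^\infty .$$
So the order of the factor in Theorem 5(c) cannot be improved, however large $N$ is.

## 7 Discussion and Conclusions

Kolmogorov widths do give lower bounds for learned indexes, provided the class is closed under mixtures and a logarithmic loss is accepted. Proposition 1 and Theorem 9 show that neither qualification can be dropped. Theorem 4 also says something about an arbitrary collection of distributions. If no partition with $80K$ cells serves all of them, then some mixture of them is hard, up to that loss, for every index with $K$ learned cells.

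For index design, the worst-case value of data-dependent segmentation depends on the search routine. It can narrow a guaranteed binary search window by a factor of order $K$. Under exponential search, a constant factor more cells brings a fixed partition within any prescribed percentage of the learned cost, up to an additive constant.

The query distribution must be common to the class. If instead $d\mu=dF$ varies over all continuous CDFs, then $K$ learned constant pieces have error $1/(4K)$ [6, Section 5.1]. A fixed partition has error $1/4$ on any distribution supported inside one of its cells.

Two questions remain. We do not know whether the bound of Theorem 4 already holds with $N=2K$. We also do not know whether $O(K)$ fixed cells can match $K$ learned cells within an additive constant under exponential search.

## A Proof of Lemma 2

Using quantiles of $\mu$, divide $\mathbb R$ into finitely many intervals, each a singleton or of mass at most $\eta$. Call them *grains*. A *block* is a union of two or more consecutive grains with total mass at most $1/V$.

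For a nonempty family $\mathcal W$ of disjoint blocks, put $\lambda_{\mathcal W}=|\mathcal W|/V$. Call $\mathcal W$ *bad* if some $F_{\mathcal W}\in\mathcal F$ satisfies
$$\sum_{I\in\mathcal W}\min\{\gamma_{\lambda_{\mathcal W}F_{\mathcal W}}(I),\tau\}>10\rho\lambda_{\mathcal W}.$$
There are finitely many bad families, and we fix one $F_{\mathcal W}$ for each. A family *covers* a grain if one of its blocks contains that grain.

**Step 1: Bad families have no large fractional packing.** Give the bad families weights $x_{\mathcal W}\ge0$ such that each grain is covered by total weight at most $1$. We claim that $\sum|\mathcal W|x_{\mathcal W}<V$.

Suppose not, and scale the weights down so that $\sum\lambda_{\mathcal W}x_{\mathcal W}=1$. Select each bad family independently with probability $x_{\mathcal W}/2$. With further independent fair bits $b_{\mathcal W}\in\{0,1\}$, form
$$G=\sum_{\mathcal W\text{ selected}}b_{\mathcal W}\lambda_{\mathcal W}F_{\mathcal W}\in\mathcal C.$$
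Then $\mathbb E\,G(\infty)=1/4$.

For $I\in\mathcal W$, say that $(\mathcal W,I)$ *survives* if $\mathcal W$ is selected and no other selected family covers the leftmost grain of $I$. By independence and a union bound, this has probability at least $x_{\mathcal W}/4$. If two blocks intersect, one of them contains the leftmost grain of the other. Hence the blocks of distinct surviving pairs are disjoint, and (H2) gives
$$\mathbb E\sum_{(\mathcal W,I)\text{ survives}}\min\{\gamma_G(I),\tau\}\le\tfrac54\rho.\tag{8}$$

Now condition on a selection in which $(\mathcal W,I)$ survives, and on all bits except $b_{\mathcal W}$. Then $G$ equals $H$ or $H+\lambda_{\mathcal W}F_{\mathcal W}$ with equal probability, for some $H\in\mathcal C$. By (H1) and the subadditivity of $t\mapsto\min\{t,\tau\}$, the conditional mean of $\min\{\gamma_G(I),\tau\}$ is at least $\frac12\min\{\gamma_{\lambda_{\mathcal W}F_{\mathcal W}}(I),\tau\}$. The left side of (8) is therefore at least
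$$\sum_{\mathcal W}\frac{x_{\mathcal W}}8\sum_{I\in\mathcal W}\min\{\gamma_{\lambda_{\mathcal W}F_{\mathcal W}}(I),\tau\}>\tfrac{10}8\rho .$$
This contradicts (8) and proves the claim.

**Step 2: Duality.** By linear programming duality, there are weights $y\ge0$ on the grains, of total less than $V$, such that every bad family satisfies
$$\sum_{I\in\mathcal W}y(I)\ge|\mathcal W|.\tag{9}$$

**Step 3: Rounding.** The weight $z=y+V\mu$ has total less than $2V$. Build cells from left to right. Start each cell with the first unused grain, and append further grains as long as the $z$-weight of the cell stays below $1$. Any two consecutive cells together have weight at least $1$, so there are at most $4V$ cells.

Label the cells consisting of one grain negligible, and the others regular. A regular cell has $z$-weight below $1$, so it is a block with $y$-weight below $1$. By (9), no family of regular cells is bad. This is (3). ∎

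## B Proof of Theorem 5

### B.1 Linear Search

We use the following result of Montgomery-Smith [15, Corollary 4]. There is a universal $c\ge1$ such that the partial sums $S_k$ of independent, identically distributed Banach space valued random variables satisfy
$$\mathbb P\Big(\max_{k\le n}\|S_k\|>t\Big)\le c\,\mathbb P(\|S_n\|>t/c).\tag{10}$$
Passing to a quotient extends this to continuous seminorms. The next lemma is a consequence of Hoffmann-Jørgensen type.

**Lemma 10.** *Suppose that the summands satisfy $\|Y_i\|\le\tau$, and put $a_k=\mathbb E\|S_k\|$. Then:*

*(a) $\frac12\min\{k/n,1\}\,a_n\le a_k\le(2+k/n)\,a_n$ for all $k\ge0$.*

*(b) $\min\{a_n,\tau\}\le C_1\,\mathbb E\min\{\|S_n\|,\tau\}$ for an absolute integer $C_1$.*

*Proof.* Let $1\le j\le k$. Averaging over all $j$-element subsets of the first $k$ summands gives $a_k/k\le a_j/j$. Also,
$$S_j=\mathbb E[S_k\mid Y_1,\dots,Y_j]-(k-j)\mathbb EY_1\qquad\text{and}\qquad k\|\mathbb EY_1\|\le a_k,$$
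so $a_j\le2a_k$. These two facts give (a).

For (b), write $\mathbb E\min\{\|S_n\|,\tau\}=\theta\tau$. If $c\theta>1/2$, then $\tau\le2c\theta\tau$ and we are done. Otherwise, let $S^*=\max_{k\le n}\|S_k\|$. By (10), $\mathbb P(S^*>c\tau)\le c\theta$. When $\|S_k\|$ first exceeds a given level, it exceeds that level by at most $\tau$. Restarting the sum at that time gives, by induction,
$$\mathbb P\big(S^*>j(c+1)\tau\big)\le(c\theta)^j .$$
Therefore
$$a_n\le\mathbb E\min\{\|S_n\|,(c+1)\tau\}+(c+1)\tau\sum_{j\ge1}(c\theta)^j\le(c+1)(1+2c)\,\theta\tau.\qquad∎$$

*Proof of Theorem 5(a).* For an integer $B\ge2$, set
$$\tau=\frac{R_K^{\rm lin}+1}K,\qquad J=4C_1K,\qquad\rho=J\tau,\qquad V=10BJ.$$
For $G\in\mathcal C$, let $Z_G(q)$ count the points not exceeding $q$ in a Poisson process with mean function $nG$. Define $\gamma_G(I)=\mathbb E\,e_{Z_G}(I)$.

The sum of independent copies of $Z_G$ and $Z_H$ is distributed as $Z_{G+H}$, which gives (H1). Keeping each point of $Z_F$ with probability $\lambda$ produces $Z_{\lambda F}$, with conditional mean $\lambda Z_F$. Jensen's inequality then gives (H3).

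For (H2), fix $F$ and an interval $I$ with $\mu(I)\le1/V$. Then $\mu(I)\le\tau$, so Lemma 10 applies to the functions $Y_i=\mathbf 1_{[X_i,\infty)}$, where $X_i\sim F$, with the seminorm $\|g\|=e_g(I)$. Here $S_n=\mathbf{rank}$, and $\gamma_{\lambda F}(I)=\mathbb E\,a_\nu$ for $\nu$ Poisson with mean $\lambda n$. Part (a) of the lemma gives $\gamma_{\lambda F}(I)\le2(1+\lambda)a_n$. Part (b) then gives
$$\min\{\gamma_{\lambda F}(I),\tau\}\le2C_1(1+\lambda)\,\mathbb E\min\{e_{\mathbf{rank}}(I),\tau\}.$$
Sum over a disjoint family, and apply (2) to each realization of $\mathbf{rank}$. The total is at most $2C_1(1+\lambda)(R_K^{\rm lin}+K\tau)\le(1+\lambda)\rho$. This proves (H2).

It remains to return to exactly $n$ keys. For $\lambda=1$,
$$\mathbb E\min\{\nu,n\}=n-\tfrac12\mathbb E|\nu-n|\ge n/2 .$$
Lemma 10(a) therefore gives $\mathbb E\,e_{\mathbf{rank}}(I)\le4\gamma_F(I)$ on every regular cell. By Lemma 3,
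$$D_{40BJ}^{\rm lin}\le16C_1\big(12+10\lceil\log_B2J\rceil\big)\big(R_K^{\rm lin}+1\big).$$
Take $B=\lfloor N/(40J)\rfloor$. ∎

### B.2 Exponential Search

Fix $r>R_K^{\exp}$, and set $\tau=r/K$, $\rho=2r$ and $V=BK$. Define
$$\gamma_G(I)=\inf_{h\in\mathcal L}\int_I\log_2(1+|nG-h|)\,d\mu .$$
Subadditivity of $\log_2(1+t)$ gives (H1). Rescaling the model shows that $\gamma_{\lambda F}\le(1+\lambda)\gamma_F$, so the logarithmic version of (2) gives (H2). Let $\mathcal P$ be the partition from Lemma 2.

Fix $F$ and $k\le K$, and put $\lambda=k/V$. By (3), among any $k$ regular cells there is one with
$$\min\{\gamma_{\lambda F}(I),\tau\}\le20r/V<\tau .$$
For this cell, $\gamma_{\lambda F}(I)\le20r/V$. Since $1+t/\lambda\le(1+t)/\lambda$, rescaling the model gives
$$\gamma_F(I)\le\gamma_{\lambda F}(I)+\mu(I)\log_2\frac1\lambda\le\frac{20r+\log_2(V/k)}V .$$
This bounds the $k$-th largest cost of a regular cell. Using $K!\ge(K/\mathrm e)^K$, any $K$ or fewer regular cells cost at most $(20r+\log_2(\mathrm eB))/B$ in total.

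Now choose a partition with at most $K$ cells that costs at most $r$ for $F$. It splits fewer than $K$ cells of $\mathcal P$, and we have just bounded their cost. By (1), the other cells of $\mathcal P$ cost at most $r$. Let $r$ decrease to $R_K^{\exp}$. ∎

### B.3 Binary Search

Fix $t>4KR_K^\infty$. Call a compact interval *hard* if $e_F^\infty(I)>t$ for some $F\in\mathcal F$.

Suppose that there are $2K$ disjoint hard intervals $I_i$, with witnesses $F_i$. Let $G=\frac1{2K}\sum_ib_iF_i$ for independent fair bits $b_i$. Conditioning on the other bits and using the triangle inequality, we have $e_G^\infty(I_i)>t/(4K)$ with probability at least $1/2$. For some outcome this holds on at least $K$ of the intervals, and any partition with $K$ cells leaves one of them unsplit. Since $G\in\mathcal C$ and $G(\infty)\le1$, it follows that $R_K^\infty\ge t/(4K)$, a contradiction.

By Gallai's theorem, a family of compact intervals with no $2K$ disjoint members can be pierced by $2K-1$ points. Take these points and the complementary open intervals as cells. There are fewer than $4K$ cells, and the singletons have error zero.

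Let $I$ be an open cell. If $|I\cap\mathcal Q|\le m+1$, interpolation gives error zero. Otherwise, exhaust $I$ by increasing compact intervals. None of them is hard, so on the $j$-th there is a polynomial with error at most $t+1/j$. These polynomials are bounded at $m+1$ fixed points, so a subsequence converges. The limit has error at most $t$ on $I\cap\mathcal Q$. Hence $D_{4K}^\infty\le t$. ∎

## C Proof of Proposition 7

**Step 1: A random partition.** By Helly's selection theorem and dominated convergence, $\mathcal F$ is totally bounded in $L^1(\mu)$. Choose a finite $\eta$-net in $\mathcal F$. Consider the game in which one player picks $F$ from the net, the other picks a partition with at most $K$ cells, and the payoff is $E(F,\mathcal P)$.

By (4), a mixed strategy of the first player is equivalent to a single member of $\mathcal F$. The minimax theorem, with one strategy set finite, gives a finitely supported random partition $\mathbf P$ whose expected cost is at most $R_K(\mathcal F)+\eta$ on the net. Since $E$ is $1$-Lipschitz in $F$,
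$$\mathbb E\,E(F,\mathbf P)\le R_K(\mathcal F)+2\eta\qquad\text{for all }F\in\mathcal F.$$

**Step 2: Rounding.** Give each possible cut a weight equal to the probability that $\mathbf P$ uses it. The total weight is at most $K-1$. Scan the cuts in order, adding up their weights. Whenever the sum exceeds $(K-1)/N$, keep the current cut and reset the sum.

Fewer than $N$ cuts are kept. Each cell of the resulting partition $\mathcal P$ is split by $\mathbf P$ with probability at most $(K-1)/N$. By (1),
$$\Big(1-\frac{K-1}N\Big)E(F,\mathcal P)\le\mathbb E\,E(F,\mathbf P).$$
Letting $\eta\to0$ proves the inequality.

**Step 3: Optimality.** Let $\mu$ be uniform on $[0,1]$. Fix $0<\delta<1$, and put $u_j=\delta^{2j}$ for $1\le j\le N$. Let $F_j$ have mass $u_N/u_j$ at $u_j$ and its remaining mass at $0$. Let $\mathcal F$ be the convex hull of the $F_j$.

Given a mixture $\sum_j\pi_jF_j$, keep the jumps at the $K-1$ points $u_j$ with the largest $\pi_j$, and move the other jumps to $0$. Moving the $j$-th jump costs $\pi_ju_N$. Hence $R_K(\mathcal F)\le u_N(N-K+1)/N$.

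A fixed partition with $N$ cells leaves one of the $N$ disjoint intervals $(\delta u_j,u_j/\delta)$ unsplit. On that interval, $F_j$ has error $(1-\delta)u_N$. So $D_N(\mathcal F)\ge(1-\delta)u_N$, and we let $\delta\to0$. ∎

## D Proof of Lemma 8

Let $s_0=\lceil M^{3/4}\rceil$. Put $w_i=0$ for $1\le i\le s_0$ and $w_i=1/i$ for $s_0<i\le M$, and read indices modulo $M$. For large $M$, we have $\omega:=\sum_iw_i\ge\frac15\ln M$.

Define a random vector $v$ by $v_i=\sigma_iw_{i-a}$, where $a$ is a uniform cyclic shift and the $\sigma_i$ are independent uniform signs. Let $\mathcal X_M$ be the convex hull of $M^3$ independent copies $v^1,v^2,\dots$ of $v$. We show that each of the two properties holds with probability tending to $1$.

**Step 1: The tails are almost orthogonal.** For $s>0$, let $v^j[s]$ retain only those entries of $v^j$ that come from $w_i$ with $s<i\le M$. At most $s$ entries are removed, and
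$$\|v^j[s]\|_2^2\le\sum_{i>s}i^{-2}\le2/s .$$
For $j\ne j'$, condition on the shifts. Then $\langle v^j[s],v^{j'}[s']\rangle$ is a weighted sum of independent signs. By Cauchy–Schwarz, its squared weights sum to at most $\sum_iw_i^4\le M^{-9/4}$. By Hoeffding's inequality, its absolute value exceeds $1/M$ with probability at most $2\exp(-M^{1/4}/2)$.

There are at most $M^6(M+1)^2$ pairs of tails. So, with probability tending to $1$,
$$|\langle v^j[s],v^{j'}[s']\rangle|\le1/M\qquad\text{for all }j\ne j'\text{ and all }s,s'.\tag{11}$$

**Step 2: Property (a).** Let $x=\sum_j\pi_jv^j$ be a convex combination, with zero weights omitted, and let $1\le k\le M$. Put $x'=\sum_j\pi_j\,v^j[\pi_jk/2]$. The vectors $x$ and $x'$ differ in at most $k/2$ coordinates. By (11),
$$\|x'\|_2^2\le\sum_j\pi_j^2\cdot\frac4{\pi_jk}+\frac1M\le\frac5k .$$
At least $k/2$ of the $k$ largest coordinates of $x$ are unchanged in $x'$. Hence $\frac k2(x_k^*)^2\le5/k$, and so $x_k^*\le\sqrt{10}/k<4/k$.

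**Step 3: Distance from one subspace.** All distances below are in $\ell_1$. Fix $U$ with $\dim U\le M/100$.

The sets $\{i:u_i\ge0\}$, for $u\in U$, have VC dimension at most $\dim U$. Indeed, any $\dim U+1$ coordinates satisfy a relation $\sum_i\alpha_iu_i=0$ on $U$ with some $\alpha_i<0$. This excludes the pattern in which $u_i\ge0$ exactly when $\alpha_i\ge0$. By the Sauer–Shelah lemma, $U$ has at most $(100\mathrm e)^{M/100}\le \mathrm e^{0.06M}$ sign patterns.

The sign vector $\sigma$ is within Hamming distance $M/4$ of a given pattern with probability at most $\mathrm e^{-M/8}$. So, with probability at least $1/2$, it is farther than $M/4$ from all of them. Each disagreement of signs contributes at least $1$ to $\|\sigma-u\|_1$. Thus $\mathbb E\operatorname{dist}(\sigma,U)\ge M/8$.

For fixed $\sigma$, the average of $v$ over the shift is $(\omega/M)\sigma$. Since the distance to $U$ is a seminorm, $\mathbb E\operatorname{dist}(v,U)\ge\omega/8$. As $\operatorname{dist}(v,U)\le\omega$ always, we conclude that
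$$\mathbb P\big(\operatorname{dist}(v,U)\ge\omega/16\big)\ge1/16.\tag{12}$$

**Step 4: Property (b).** Divide $[-1,1]^{M\times M}$ into $(128M)^{M^2}$ cubes of side $1/(64M)$. From each cube that contains an orthogonal projection of rank at most $M/100$, choose one such projection. By (12), with probability at least
$$1-(128M)^{M^2}(15/16)^{M^3}=1-o(1),$$
the range of every chosen projection is at distance at least $\omega/16$ from some $v^j$.

Now let $U$ be any subspace of dimension at most $M/100$, with orthogonal projection $\Pi$. Let $\Pi'$ be the chosen projection in the same cube, and take $v^j$ at distance at least $\omega/16$ from its range. A point $u\in U$ nearest to $v^j$ has $\|u\|_1\le2\omega$, so
$$\|u-\Pi'u\|_1=\|(\Pi-\Pi')u\|_1\le\|u\|_1/64\le\omega/32 .$$
Therefore $\operatorname{dist}(v^j,U)\ge\omega/32\ge(\ln M)/160$. ∎
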